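\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PSD}{\mathcal{S}_{+}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sxdeg}{sxdeg}

\title[Cone ranks and running times]{Cone Ranks and Running Times:
The Semidefinite Extension Degree Is Not Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a compact convex set, given together with a rational
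semidefinite lift, can be lifted to a product of copies of a fixed closed
convex cone $K$. Assume that $K$ is definable in an o-minimal structure and
that the cone of $4\times4$ positive semidefinite matrices lifts to a power
of $K$. We prove that the question is then undecidable, already for sets in a
fixed dimension depending on $K$. In particular, the least block size with
which a given semidefinite constraint with auxiliary variables can be
rewritten is not computable, and cannot be approximated. The proof constructs
sets with small semidefinite lifts for which the number of copies of $K$
needed measures the length of the run of a counter machine. Blocks of size
two and three are not covered.
\end{abstract}

\maketitle

\section{Introduction}

The cost of solving a semidefinite program depends heavily on the size of its
largest block, and this size can often be lowered by adding variables. For
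example, the unit ball in $\RR^n$ is described by one matrix inequality of
size $n+1$, and also by $n$ inequalities of size two:
\[
\begin{pmatrix}1&x^T\\x&I_n\end{pmatrix}\in\PSD^{n+1}
\quad\Longleftrightarrow\quad
\exists\,y:\ \sum_i y_i=1,\quad
\begin{pmatrix}1&x_i\\x_i&y_i\end{pmatrix}\in\PSD^2\ \ (i=1,\dots,n).
\]
Here $\PSD^m$ is the cone of real positive semidefinite (psd) matrices of size
$m$. Such a rewriting need not exist: Fawzi \cite{Fawzi} showed that there is
none for $\PSD^3$ itself. Following Gouveia, Parrilo and Thomas \cite{GPT},
say that a convex set has a \emph{$K$-lift} if it is a linear image of an
affine slice of the closed convex cone $K$. A solver that supports a finite
list of cones, with product $K$, can handle the sets that have a $K^k$-lift
for some $k$. This leads to two questions about a convex set $C$ for which a
semidefinite lift is already known.

\begin{enumerate}
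\item \emph{Can one decide whether $C$ has a $K^k$-lift for some $k$?}
\item \emph{If it has one, how large can the least such $k$ be, compared with
the size of the given lift?}
\end{enumerate}

For semialgebraic $K$ and each single value of $k$, quantifier elimination
decides whether a lift exists. Our main result is that no algorithm answers
Question (1), and that no computable bound answers Question (2). This holds
for every cone $K$ that is definable in an o-minimal structure and whose
powers can express $\PSD^4$. Examples are $\PSD^m$ for each $m\ge4$, and its
products with exponential cones, power cones or arbitrary semialgebraic
cones. The tool is the factorization theorem of \cite{GPT}, applied to slack
operators with a noncompact group of symmetries.

The paper is organized in four further sections. Section~\ref{sec:products}
states the main result, Theorem~\ref{thm:main}. To each input $N$ of a counter
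machine it attaches a compact convex set with an explicit semidefinite lift of
size $O(N+1)$. If the run visits $T$ configurations, possibly infinitely many,
then the number of copies of $K$ that this set needs lies between $\Omega(T)$
and $O((N+T)^3)$. The same section shows that a factorization over definable
cones can be made invariant under scalings and translations
(Proposition~\ref{prop:invariant}).

Section~\ref{sec:systems} encodes the machine in a linear system whose
unknowns are polynomials with fractional exponents. In
Section~\ref{sec:sets} we attach a convex set to any such system, turn
solutions into lifts (Theorem~\ref{thm:upper}), and turn lifts into solutions
(Theorem~\ref{thm:lower}). The first direction is the delicate one. The set
must be defined without knowing the run, yet a finite run has to certify all
of its valid inequalities exactly. Section~\ref{sec:applications} derives the
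undecidability statements.

The link between lifts and factorizations goes back to Yannakakis
\cite{Yannakakis}. Lifts with psd blocks of a fixed size were studied by Fawzi
and Parrilo \cite{FP}, who proved exponential lower bounds on the number of
blocks for correlation polytopes. Averkov \cite{Averkov} introduced the
\emph{semidefinite extension degree} $\sxdeg(C)$, the least $m$ for which $C$
has a $(\PSD^m)^k$-lift for some $k$, and computed it for cones of sums of
squares. Saunderson \cite{Saunderson} extended the obstructions of
\cite{Fawzi,Averkov} to products of arbitrary cones with short chains of
faces. These obstructions use only the zero pattern of the slack operator,
whereas ours uses its values.

When the block size is unrestricted, Helton and Nie \cite{HN} gave sufficient
conditions for a lift, and Scheiderer \cite{Sch18} found convex semialgebraic
sets without one. Exact criteria over real closed fields, which also apply to
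bounded block size, are due to Scheiderer \cite{Sch21} and to Bodirsky, Kummer
and Thom \cite{BKT}. The closest antecedent of our method is the theorem in
\cite{BKT} that ties lifts of cones of sparse nonnegative polynomials to sums
of squares with fractional exponents; the use of translations is in the spirit
of \cite{Sch18}. Undecidability has recently been proved for nearby problems
in algebra \cite{BHK,DS}, but those results do not concern lifts.

\section{Lifts over products of cones}\label{sec:products}

All cones are closed and convex. We fix an o-minimal expansion of the real
field, and \emph{definable} means definable in it with parameters; see
\cite{vdD}. Semialgebraic sets are always definable. By Wilkie's theorem
\cite{Wilkie} the structure may be taken to contain the exponential function.

\begin{definition}
For a cone $K$ and a convex set $C$, let $\rank_K(C)$ be the least $k$ such
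that $C$ has a $K^k$-lift, or $\infty$ if there is none. A lift to a product
of psd cones is \emph{rational} if its affine subspace and its linear map are
defined over $\QQ$.
\end{definition}

A \emph{two-counter machine} has two counters with values in $\NN$ and
finitely many instructions. An instruction either increments a counter and
jumps, or tests a counter. A test jumps to one instruction if the counter is
zero, and otherwise decrements it and jumps to another. By Minsky's theorem
\cite{Minsky} there is such a machine, with a halting instruction added, for
which halting from the counter values $(N,0)$ is undecidable. We fix this
machine and replace its halting instruction by a loop that increments and then
decrements a counter. Let $T(N)\in\NN\cup\{\infty\}$ be the number of distinct
configurations in the run from $(N,0)$. It is undecidable whether
$T(N)<\infty$. Indeed, a run with $T(N)=\infty$ does not halt, and any other
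run can be simulated until it repeats.

\begin{theorem}\label{thm:main}
For every $D\ge2$ there are integers $n,m$ and compact convex sets
$C_N\subset\RR^n$, $N\in\NN$, with the following properties. The implied
constants depend only on $D$.
\begin{enumerate}
\item An algorithm computes from $N$ a rational $(\PSD^m)^k$-lift of $C_N$
with $k=O(N+1)$.
\item If $T(N)<\infty$, then $C_N$ has a $(\PSD^4)^k$-lift with
$k=O((N+T(N))^3)$.
\item If $C_N$ has a $(K_1\times\dots\times K_k)$-lift, where the $K_i$ are
definable cones of dimension at most $D$, then $T(N)\le kD^2$.
\end{enumerate}
\end{theorem}

If property (1) is given up, the same construction also excludes psd cones of
unrestricted size.

\begin{theorem}\label{thm:variant}
For every $D\ge2$ there are an integer $n$ and an algorithm that computes from
$N$ a formula over $\QQ$ defining a compact convex semialgebraic set
$C'_N\subset\RR^n$, such that the following holds. If $T(N)<\infty$, then
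$\sxdeg(C'_N)\le4$. If $T(N)=\infty$, then $C'_N$ has no lift to a finite
product of psd cones and definable cones of dimension at most $D$.
\end{theorem}

Both theorems are proved at the end of Section~\ref{sec:sets}. We first
develop the general part of the lower bound. Let $V$ be a finite-dimensional
real vector space, and consider the abelian group $G=\RR_{>0}^d\times V$, with
elements $g=(x,v)$. A \emph{log-polynomial} is a function on $G$ given by a
finite sum
\[
\sum_{p\in\RR^d}P_p(\log x,v)\,x^p
\]
with real polynomials $P_p$. This expression is unique, and the $p$ with
$P_p\ne0$ are called its \emph{exponents}.

\begin{proposition}\label{prop:invariant}
Let $C$ be a compact convex set with more than one point, and let
$F:G\to\RR_+$ be a polynomial of degree at most two in $v$. Suppose that
\[
F(gg'^{-1})=\rho(g')\,\lambda_g(\theta(g'))\qquad(g,g'\in G)
\]
for semialgebraic families of points $\theta(g')\in C$, numbers $\rho(g')>0$,
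and affine functions $\lambda_g$ that are nonnegative on $C$. If $C$ has a
$(\PSD^s\times K_1\times\dots\times K_k)$-lift with $s\ge0$ and definable
cones $K_i$ of dimension at most $D$, then
\[
F=f_1+\dots+f_k+\gamma_1^2+\dots+\gamma_l^2 ,
\]
where each $f_i$ is a nonnegative log-polynomial with at most $D$ exponents,
each $\gamma_i$ is a log-polynomial, and $l=0$ if $s=0$.
\end{proposition}

\begin{proof}
Write $C=\pi(K\cap L)$. Replace $K$ by its smallest face containing $K\cap L$,
viewed inside its linear span. This face is a product of the same kind, and
the lift is now proper. By conic duality, as in the proof of
\cite[Theorem~2.4]{GPT}, every affine function $\lambda\ge0$ on $C$ satisfies
$\lambda\circ\pi=\langle\cdot,B\rangle$ on $L$ for some $B\in K^*$. Definable
choice gives definable maps $A:G\to K$ and $B:G\to K^*$ with
$F(gg'^{-1})=\langle A(g'),B(g)\rangle$.

The factor $K_i$ contributes a nonnegative definable kernel on $G\times G$ of
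rank at most $D$. Since $\langle A,B\rangle=\|A^{1/2}B^{1/2}\|^2$ for psd
matrices, the psd factor contributes a sum of squares of definable kernels of
finite rank. Each of these kernels $\phi$ is bounded in absolute value by
$F(gg'^{-1})$ or by its square root.

Let $g_t\in G$ multiply one coordinate of $x$ by $t$, or add $t$ to one
coordinate of $v$. Then $t\mapsto\phi(g_tg,g_tg')$ is bounded and definable,
so it has a limit as $t\to\infty$ by the monotonicity theorem. The limit
kernel is definable and invariant under all the $g_t$. Passing to the limit
preserves nonnegativity, rank bounds, the decomposition of $F$, and any
invariance already present. After doing this for each coordinate in turn,
every kernel has the form $f(gg'^{-1})$. The translates of $f$ span a space
$U$ whose dimension is the rank of the kernel.

A definable function is continuous on a dense open set. So a basis of $U$, and
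hence every translate of $f$, is continuous at some common point. It follows
that $f$ is continuous, and so is the representation of $G$ on $U$. Therefore
$f$ is an exponential polynomial in $(\log x,v)$, and each character occurring
in it lies in $U\otimes\mathbb C$. These characters are real, because a
definable function of one variable cannot have infinitely many isolated zeros.
They do not depend on $v$, because the elements of $U$ grow polynomially in
$v$. Thus $f$ is a log-polynomial with at most $\dim U$ exponents.
\end{proof}

We locate exponents by their growth. Write $u\lesssim w$ if
$u\le P(\log x)\,w$ on $\RR^d_{>0}$ for some polynomial $P$.

\begin{lemma}\label{lem:growth}
Let $u$ be a log-polynomial in $x$ alone, let $A\subset\RR^d$ be finite, and
let $e\in\{1,2\}$. If $|u|^e\lesssim\sum_{b\in A}x^b$, then $ep\in\conv A$ for
every exponent $p$ of $u$.
\end{lemma}

\begin{proof}
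Otherwise there is an open set of directions $w$ with
$\max_p\langle w,ep\rangle>\max_{b\in A}\langle w,b\rangle$. For a generic
such $w$ the first maximum is attained at a single $p$, and $P_p(tw)$ is a
nonzero polynomial in $t$. The bound then fails at $x=\exp(tw)$ for large $t$.
\end{proof}

\section{Linear systems with fractional exponents}\label{sec:systems}

In this section a \emph{polynomial} is a finite real linear combination of
monomials $x^p$ with $p\in\RR^r$, regarded as a function on $\RR^r_{>0}$.

\begin{definition}
A \emph{system} consists of a finite set $J$ and rational linear forms
$\ell_0\ne0$ and $\ell_j$, $j\in J$, on a space $V$, such that the $\ell_j$
with $j\in J$ span $V^*$. Each $j\in J$ is of one of two kinds.
\begin{enumerate}
\item A \emph{gate} comes with a rational polytope $F_j\subseteq[0,1]^r$. A
polynomial is \emph{admissible} for $j$ if its exponents lie in $F_j$.
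\item A \emph{slide} comes with a nonempty set $I_j\subseteq\{1,\dots,r\}$. A
polynomial is \emph{admissible} for $j$ if it vanishes on $\{x_i=1\}$ for each
$i\in I_j$.
\end{enumerate}
We require the sets $I_j$ to cover $\{1,\dots,r\}$. A \emph{solution for}
$a\in[0,1]^r$ is a family of admissible polynomials $u_j$ with
\[
\sum_{j\in J}u_j\ell_j=x^a\ell_0 .
\]
\end{definition}

A polynomial vanishes on $\{x_i=1\}$ exactly when its coefficients sum to zero
along every line parallel to the $i$-th axis. We call the following admissible
polynomials \emph{elementary}. In each of them $p\in[0,1]^r$ is rational.
\begin{enumerate}
\item[(a)] $x^p$, for a gate $j$ with $p\in F_j$;
\item[(b)] $x^p(x_i^\alpha-1)$, for a slide with $I_j=\{i\}$, where $p_i=0$
and $\alpha\in\{1,\frac12,\frac14,\dots\}$;
\item[(c)] $x^p\prod_{i\in I_j}(1-x_i)$, for a slide $j$, where $p_i=0$ for
all $i\in I_j$.
\end{enumerate}
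Suppose that each $u_j$ in a solution is written as a linear combination of
elementary polynomials. The \emph{length} of the solution is the total number
of summands, and its \emph{cost} is the sum of the absolute values of their
coefficients. It has \emph{depth} $e$ if $a$ and all exponents of the summands
lie in $2^{-e}\mathbb Z^r$.

\begin{proposition}\label{prop:machine}
For every $D\ge2$ there are systems $\mathcal A$ and $\mathcal A'$, in each of
which any $D+1$ of the forms $\ell_j$, $j\in J\cup\{0\}$, are linearly
independent, with the following properties. Put $a=(2^{-N},1,0,\dots,0)$ and
$T=T(N)$.
\begin{enumerate}
\item $\mathcal A$ has a solution for $a$ of length $O(1)$, cost $O(1)$ and
depth $N$, using only types \textup{(a)} and \textup{(c)}.
\item If $T<\infty$, both systems have a solution for $a$ of length $O(T)$,
cost $O(1)$ and depth $N+T$, using only types \textup{(a)} and \textup{(b)}.
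\item Every solution of $\mathcal A'$ for $a$ has at least $T$ monomials in
total. The same holds for every solution of $\mathcal A$ for $a$ in which
$u_j=0$ for all slides with $|I_j|\ge D$.
\end{enumerate}
\end{proposition}

We store a counter value $c$ as the coordinate $2^{-c}$ and move along
straight lines between polytopes. Simulations of this type are familiar from
work on piecewise constant vector fields \cite{AMP}.

\begin{proof}
We arrange the independence condition last. Take $r=3$ for $\mathcal A'$ and
$r=3+D$ for $\mathcal A$, and put $\square=[0,1]^3\times\{0\}\subset\RR^r$.

For each instruction $q$, acting on counter $i\in\{1,2\}$, create a node $q$
with \emph{direction} $3$ and a node $q^+$ with direction $i$. The space $V$
has one coordinate $\xi_\nu$ for each node $\nu$. Each node gives a slide with
form $\xi_\nu$, whose set $I_j$ consists of the direction of $\nu$. An
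\emph{arc} $\nu\to\nu'$ is a gate with form $\xi_\nu-\frac12\xi_{\nu'}$. The
arcs, and the equations that cut their polytopes out of $\square$, are
\[
\begin{array}{ll}
q\to q^+,\ \text{if $q$ increments:}&p_3=p_i/2,\\
q\to q^+,\ \text{if $q$ tests:}&p_3=2p_i,\\
q\to\text{the successor on zero, if $q$ tests:}&p_i=1,\ p_3=0,\\
q^+\to\text{the successor after changing the counter:}\quad&p_i=p_3.
\end{array}
\]
Let $\ell_0=\xi_{\nu_0}$, where $\nu_0$ is the first instruction. This defines
$\mathcal A'$. The system $\mathcal A$ has two further members, both with form
$\xi_{\nu_0}$: a slide with $I_j=\{4,\dots,r\}$, and a gate, the \emph{sink},
with polytope $\{p\in[0,1]^r:p_4+\dots+p_r\ge1\}$. Assigning
$x^a\prod_{i\ge4}(1-x_i)$ to this slide and $x^a-x^a\prod_{i\ge4}(1-x_i)$ to
the sink proves (1).

A \emph{position} is a node $\nu$ together with a line in $\RR^r$ in the
direction of $\nu$. Write $[\nu,p]$ for the position whose line contains $p$.
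An \emph{exit} of a position is an arc $\nu\to\nu'$ together with a point $p'$
that lies on the line and in the polytope of the arc. It leads to the position
$[\nu',p']$. By inspection, every position has at most one exit. Following
exits from $[\nu_0,p^0]$, where $p^0=a$, gives an infinite sequence
$[\nu_k,p^k]$ that simulates the machine: instruction $q$ with counters
$(c_1,c_2)$ corresponds to $[q,(2^{-c_1},2^{-c_2},0,\dots,0)]$. The number of
distinct exits used lies between $T$ and $2T$.

If $T<\infty$, the telescoping series
\[
x^a\ell_0=\sum_{k\ge0}2^{-k}\Bigl(\bigl(x^{p^k}-x^{p^{k+1}}\bigr)\xi_{\nu_k}
+x^{p^{k+1}}\bigl(\xi_{\nu_k}-\tfrac12\xi_{\nu_{k+1}}\bigr)\Bigr)
\]
contains only $O(T)$ distinct brackets. The coordinates of each $p^k$ are zero
or of the form $2^{-c}$ with $c\le N+T$. Hence $x^{p^k}-x^{p^{k+1}}$ is a
signed sum of at most two polynomials of type (b). Collecting terms gives a
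solution of cost at most $6$, which proves (2).

For (3), fix an exit $(j,p)$ used in the run. Give a position the value
$\varphi=2^{-k}$ if, starting there, exactly $k$ exits are taken before the
first use of $(j,p)$. Give it the value $\varphi=0$ if $(j,p)$ is never used.
Define a linear functional by $\Phi(x^{p'}\xi_\nu)=\varphi([\nu,p'])$. It
kills the contribution of the slide at each node, since $\varphi$ depends only
on the line. It kills the contribution of the sink, since the positions
concerned have no exit. It also kills $x^{p'}\ell_{j'}$ for every arc $j'$ and
$p'\in F_{j'}$ with $(j',p')\ne(j,p)$, by uniqueness of exits. As
$\Phi(x^a\ell_0)\ne0$, the monomial $x^p$ occurs in $u_j$. This proves (3).

Finally, replace each $j\in J$ by $D+2$ copies $(j,l)$ of the same kind, and
replace $V$ by
\[
\Bigl\{(\xi,\eta):\ \sum_l\eta_{j,l}=\ell_j(\xi)\ \text{for all }j\in J\Bigr\},
\]
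with forms $\eta_{j,l}$ and $\ell_0(\xi)$. A linear relation among the new
forms gives equal coefficients to all copies of each $j$, and these
coefficients form a relation among the old forms. So a nontrivial relation
involves at least $D+2$ forms, and the new solutions are the old ones with
each $u_j$ repeated. Properties (1)--(3) persist.
\end{proof}

\section{The convex set of a system}\label{sec:sets}

\subsection{Construction}

Fix a system and a rational point $a\in[0,1]^r$, and put $J_0=J\cup\{0\}$. We
enlarge the exponent space $\RR^r$, whose unit vectors are $e_1,\dots,e_r$, to
a space $\RR^d$. The new unit vectors are $\omega_j$ for each gate $j$,
$\omega_{j,i}$ for each slide $j$ and $i\in I_j$, and one further vector $h$.
The $h$-coordinate of an exponent is its \emph{height}. Define the linearly
independent vectors
\[
a_j=\omega_j\ \text{ (gates)},\qquad
a_j=\frac1{|I_j|}\sum_{i\in I_j}\omega_{j,i}\ \text{ (slides)},\qquad
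a_0=2a+5h .
\]
Let $\beta$ range over the triples $(j,i,p)$, where $j$ is a slide, $i\in I_j$
and $p\in\{0,1\}^r$ has $p_i=0$. In a formula involving $\beta$, the letter
$i$ denotes its second entry. Put
\[
b_\beta=2p+2h-\omega_{j,i},\qquad \bar b_\beta=-b_\beta-2e_i .
\]
Let $S\subset\QQ^d$ consist of
\begin{itemize}
\item the point $-3h$;
\item the points $2p+2h-\omega_j$, for each gate $j$ and each vertex $p$ of
$F_j$;
\item the vertices of the box $[-4,4]^{d-1}\times[-2,1]$, whose last factor is
the height, and the points $a_j$ ($j\in J$) and $\bar b_\beta$, which lie in
this box.
\end{itemize}
The origin is interior to $P=\conv S$. So we can fix positive rationals
$\kappa_p$, $p\in S$, with $\sum\kappa_p=1$ and $\sum\kappa_pp=0$.

Consider tuples $\theta=(t,y,c,q)$, where $t\in\RR$, $y\in\RR^S$, $c\in\RR^r$,
and $q$ is a list of univariate polynomials $q_j$ ($j\in J_0$) and $q_\beta$
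of degree at most two. Let $E$ be the cone of tuples such that
\begin{enumerate}
\item[(E1)] $y\ge0$ and $\prod_py_p^{\kappa_p}\ge t\ge0$;
\item[(E2)] all $q_j$ and $q_\beta$ are nonnegative on $\RR$, and for $j\in J$
the coefficient of $s^2$ in $q_j(s)$ is $y_{a_j}$;
\item[(E3)] $y_{\bar b_\beta}\,q_\beta(s)\ge(ts-c_i)^2$ for all $\beta$ and
all $s\in\RR$.
\end{enumerate}
Condition (E1) has a rational lift with blocks of size two \cite{BTN}.
Conditions (E2) and (E3) amount to linear matrix inequalities of sizes two and
three. None of this depends on $a$. To $\theta$ we attach the function
\[
f_\theta(x,v)=
\underbrace{\sum_{p\in S}\kappa_py_px^p-t}_{f^{(1)}}
+\underbrace{\sum_\beta x^{b_\beta}q_\beta(x_i)}_{f^{(2)}}
+\underbrace{\sum_{j\in J_0}x^{a_j}q_j(\ell_j(v))}_{f^{(3)}}
\]
on $G=\RR^d_{>0}\times V$. For $\theta\in E$ all three parts are nonnegative.
Let $\sigma(\theta)$ be the sum of $t$, the $y_p$, and the constant and
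quadratic coefficients of all $q_j$ and $q_\beta$.

\begin{definition}
For rational $\varepsilon>0$, let
\[
C(a,\varepsilon)=\{\theta\in E:\ \sigma(\theta)=1,\ \
f_\theta\ge\varepsilon t\ \text{on }G\}.
\]
\end{definition}

This set is closed, convex and semialgebraic, and it lies in a space that does
not depend on $a$. It is bounded, by (E2) and because
$c_i^2\le y_{\bar b_\beta}q_\beta(0)$.

The group $G$ acts linearly on $E$, fixing $t$ and translating $f_\theta$.
Explicitly, $(z,w)\in G$ replaces $y_p$, $c_i$, $q_\beta(s)$ and $q_j(s)$ by
$z^py_p$, $c_i/z_i$, $z^{b_\beta}q_\beta(z_is)$ and $z^{a_j}q_j(s+\ell_j(w))$.

\subsection{From solutions to lifts}

\begin{theorem}\label{thm:upper}
For every system and every $M>0$ there are a rational $\varepsilon>0$ and an
integer $m$ such that the following holds for all $a$. Suppose there is a
solution for $a$ of cost at most $M$, length $L$ and depth $e$.
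\begin{enumerate}
\item If it uses only types \textup{(a)} and \textup{(b)}, then
$C(a,\varepsilon)$ has a rational $(\PSD^4)^k$-lift with $k=O(L(e+1)^2)$.
\item If it uses only types \textup{(a)} and \textup{(c)}, then
$C(a,\varepsilon)$ has a rational $(\PSD^m)^k$-lift with $k=O(L(e+1))$.
\end{enumerate}
\end{theorem}

It is essential that $\varepsilon$ does not depend on $a$, $L$ or $e$. In this
subsection all implied constants depend only on the system and on $M$.

A \emph{frame} is a finite set of functions $x^p$ and $x^p\ell_j(v)$, with
$p\in\QQ^d$, that contains $x^p$ whenever it contains $x^p\ell_j(v)$. Its span
is invariant under $G$ and under scaling of $v$. We write $f\preceq g$ if
$g-f$ is a sum of squares of functions, each in the span of a frame of size at
most four. In case (2) we allow frames of a larger size $m$, which depends
only on the system. Every inequality below uses frames from a finite list that
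does not depend on $\theta$.

For a function $f$ on $G$, let $R(f)$ be $f$ minus its first order Taylor
polynomial at $(x,v)=(\one,0)$. If $W$ is a function of $x$, then
\begin{equation}\label{eq:square}
R(W^2)=(W-W(\one))^2+2W(\one)R(W).
\end{equation}
Put $B=\sum_{p\in S}\kappa_px^p-1=\sum_{p\in S}\kappa_pR(x^p)$. The first part
of the next lemma is classical; see \cite{Reznick,BTN}.

\begin{lemma}\label{lem:amgm}
\begin{enumerate}
\item[]
\item Let $p=\sum_{l=1}^s\lambda_lp_l$ be a convex combination of rational
points, with rational weights of common denominator $\Lambda$. Then
$\sum\lambda_lx^{p_l}-x^p$ is a nonnegative combination of
$O(s\log2\Lambda)$ squares $(x^b-x^{b'})^2$.
\item For all rational $p,p'\in P$ we have $\pm R(x^p)\preceq O(1)B$ and
$(x^{p/2}-x^{p'/2})^2\preceq O(1)B$. The number of squares used is logarithmic
in the denominators of $p$ and $p'$.
\end{enumerate}
\end{lemma}

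\begin{proof}
(1) Let $2^k\ge\Lambda$ with $k$ minimal. List $\Lambda\lambda_l$ copies of
each $p_l$ in turn, followed by $2^k-\Lambda$ copies of $p$. Replace
consecutive pairs by their midpoints $k$ times, using
$x^{b}+x^{b'}-2x^{(b+b')/2}=(x^{b/2}-x^{b'/2})^2$. The process ends with the
single point $p$, and at most $s$ pairs in each round are unequal.

(2) Write $p=\sum_{b\in S}\lambda_bb$ as a rational convex combination of
affinely independent points, and let $\eta=\frac12\min\kappa_b$. Then
$\kappa=\eta\lambda+(1-\eta)\lambda'$ for a probability vector $\lambda'$,
with barycenter $p''$ say, and
\[
B=\eta\Bigl(\sum\lambda_bx^b-x^p\Bigr)
+(1-\eta)\Bigl(\sum\lambda'_bx^b-x^{p''}\Bigr)
+\bigl(\eta x^p+(1-\eta)x^{p''}-1\bigr).
\]
By (1) this gives
\begin{equation}\label{eq:gap}
0\preceq\sum\lambda_bx^b-x^p\preceq\eta^{-1}B,
\end{equation}
and the same argument applies to any rational probability vector $\lambda$
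with barycenter $p$. Let $\mathcal I$ be the vector space of all $f$ such that
$\pm f\preceq\mu B$ for some real $\mu$. By \eqref{eq:gap}, the map
$p\mapsto R(x^p)+\mathcal I$ preserves rational convex combinations on
$P\cap\QQ^d$. It vanishes at the origin and at the unit vectors, so it
vanishes identically. Hence one constant $\mu$ works for the finitely many
$R(x^b)$ with $b\in S$. For general $p$, use \eqref{eq:gap} and
\[
R(x^p)=\sum\lambda_bR(x^b)-\Bigl(\sum\lambda_bx^b-x^p\Bigr).
\]
Finally, $(x^{p/2}-x^{p'/2})^2=R(x^p)+R(x^{p'})-2R(x^{(p+p')/2})$.
\end{proof}

The solution enters through the following estimate. For $c\in[\frac12,2]^r$
put $W_\beta=x^{b_\beta/2}(x_i-c_i)$ and
\[
H=B+\sum_\beta(W_\beta-W_\beta(\one))^2+\sum_{j\in J}x^{a_j}\ell_j^2 .
\]

\begin{lemma}\label{lem:cross}
Under the hypotheses of Theorem~\ref{thm:upper},
$\pm R(x^{a+h}\ell_0)\preceq O(1)H$.
\end{lemma}

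\begin{proof}
For a polynomial $u$ let $\tilde u=x^hu(x_1/c_1,\dots,x_r/c_r)$. The solution
gives $\sum\tilde u_j\ell_j=c^{-a}x^{a+h}\ell_0$. Since its cost is bounded,
it suffices to prove $\pm R(\tilde u\ell_j)\preceq O(1)H$ when $u$ is
elementary for $j$.

Put $W=x^{-a_j/2}\tilde u$ and $X=x^{a_j/2}\ell_j$. Then $W(\one)=O(1)$, and
\[
R(\tilde u\ell_j)=(\tilde u-\tilde u(\one))\ell_j
=X\bigl(W-W(\one)x^{a_j/2}\bigr)+W(\one)X\bigl(x^{a_j/2}-x^{-a_j/2}\bigr).
\]
Apply $\pm2XY\preceq X^2+Y^2$ to both products, and then use
\[
\bigl(W-W(\one)x^{a_j/2}\bigr)^2\preceq
2(W-W(\one))^2+2W(\one)^2\bigl(1-x^{a_j/2}\bigr)^2 .
\]
For types (a) and (b), $W$ has at most two monomials, so these steps use
frames of size at most four. By Lemma~\ref{lem:amgm} it remains to prove
\begin{equation}\label{eq:goal}
(W-W(\one))^2\preceq O(1)H .
\end{equation}
The exponents of $W$ have height one and lie in $P$, and its coefficients are
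bounded. By \eqref{eq:square} and Lemma~\ref{lem:amgm}, the bound
\eqref{eq:goal} is therefore equivalent to $R(W^2)\preceq O(1)H$. For the same
reason, $R(W_\beta^2)\preceq O(1)H$.

\emph{Type \textup{(a)}.} Here $W$ is a bounded multiple of $x^{b/2}$, where
$b=2p+2h-\omega_j\in P$. So \eqref{eq:goal} follows from
Lemma~\ref{lem:amgm}.

\emph{Type \textup{(b)}.} Let $j$ be any slide, $i\in I_j$, and $p\in[0,1]^r$
rational with $p_i=0$. Put $b=2p+2h-\omega_{j,i}$, $z=x_i/c_i$ and
$Z_\alpha=x^{b/2}(z^\alpha-1)$. Write $b=\sum\lambda_\beta b_\beta$ as a
rational convex combination over the triples $\beta=(j,i,\cdot)$. By
Lemma~\ref{lem:amgm}(1), $\sum\lambda_\beta W_\beta^2-c_i^2Z_1^2$ is a sum of
squares of functions that have at most four monomials and vanish at $\one$.
Such a sum is fixed by $R$. Hence
\begin{equation}\label{eq:one}
R(Z_1^2)\preceq O(1)H .
\end{equation}
For $\alpha\le\frac12$ we have the identity
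\[
Z_{2\alpha}^2-Z_\alpha^2=2(z^{\alpha/2}Z_\alpha)^2+(z^\alpha Z_\alpha)^2 .
\]
The two binomials on the right have bounded coefficients, exponents in $P$,
and values $O(\alpha)$ at $\one$. By \eqref{eq:square} we get
$R(Z_\alpha^2)\preceq R(Z_{2\alpha}^2)+O(\alpha)B$. Summing a geometric series
gives $R(Z_\alpha^2)\preceq O(1)H$ for all $\alpha=2^{-k}$. In type (b), $W$
is a bounded multiple of some $Z_\alpha$, so \eqref{eq:goal} holds.

\emph{Type \textup{(c)}.} For $i\in I_j$ let
$W^{(i)}=x^{-\omega_{j,i}/2}\tilde u$. This is a combination of $2^{|I_j|-1}$
functions of the form $Z_1$, with bounded coefficients. By \eqref{eq:one} and
the Cauchy--Schwarz inequality, it satisfies \eqref{eq:goal}. By
Lemma~\ref{lem:amgm}(1), $|I_j|^{-1}\sum_i(W^{(i)})^2-W^2$ is a sum of squares
of functions vanishing at $\one$. Applying $R$ gives $R(W^2)\preceq O(1)H$.
The frames used here have size bounded in terms of $|I_j|$.
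\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show that, for small $\varepsilon$ and all $\theta\in E$,
\begin{equation}\label{eq:exact}
f_\theta\ge\varepsilon t\ \text{on }G\quad\Longrightarrow\quad
f_\theta\succeq\varepsilon t .
\end{equation}
Clearly $f^{(2)},f^{(3)}\succeq0$, and $f^{(1)}\succeq0$ if $t=0$. So we may
assume $t=1$. Then $f^{(1)}$ tends to infinity with $\|\log x\|$, and the
quadratic part of $f^{(3)}$ in $v$ is positive definite. All minima below are
therefore attained. Using the action of $G$, we always move the minimizer to
$(\one,0)$. The function being minimized then satisfies $R(f)=f-\min f$.

We need one identity. Let $\Delta$ be $x_i-1$ or $\ell_j(v)$, and let
$q=\delta+\lambda\Delta+\mu\Delta^2$ be a nonnegative quadratic in $\Delta$.
For exponents $b,b'$ put $X=x^{b/2}\Delta$ and $Y=x^{b/2}-x^{b'/2}$. Then
\begin{equation}\label{eq:block}
x^bq=\bigl[\mu X^2+\lambda XY+\delta Y^2\bigr]
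+x^{(b+b')/2}(2\delta+\lambda\Delta)-\delta x^{b'} .
\end{equation}
The bracket is fixed by $R$. Since $\lambda^2\le4\mu\delta$, it is $\succeq0$
and also $\succeq\frac\mu2X^2-\delta Y^2$, using a frame of size three. In
particular, if $-b\in P$, the choice $b'=-b$ gives
\begin{equation}\label{eq:junk}
R(x^bq)=\bigl[\mu X^2+\lambda XY+\delta Y^2\bigr]-\delta R(x^{-b})
\succeq-O(\delta)B .
\end{equation}

\emph{Case 1: $\min f^{(1)}\ge\varepsilon$.} At the minimizer of $f^{(1)}$,
the vector $(\kappa_py_p)$ is a multiple of a probability vector on $S$ with
barycenter zero. Such vectors form a rational polytope. Applying
Lemma~\ref{lem:amgm}(1) to its vertices gives $R(f^{(1)})\succeq0$, and
\eqref{eq:exact} follows.

In the other two cases we will have $f^{(1)}(\one)\le\varepsilon$. Together
with (E1) this gives $\sum\kappa_p(y_p-1-\log y_p)\le\varepsilon$. Hence
\begin{equation}\label{eq:barrier}
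y_p=1+O(\sqrt\varepsilon),\qquad
R(f^{(1)})\succeq(1-O(\sqrt\varepsilon))B .
\end{equation}

\emph{Case 2: $\min f^{(1)}<\varepsilon\le\min(f^{(1)}+f^{(2)})$.} By
continuity there is $\tau\in(0,1]$ such that $f=f^{(1)}+\tau f^{(2)}$ has
minimum $\varepsilon$. Each summand of $\tau f^{(2)}$ is at most $\varepsilon$
at the minimizer. By \eqref{eq:junk} and \eqref{eq:barrier},
$R(f)\succeq(1-O(\sqrt\varepsilon))B\succeq0$. So
$f_\theta\succeq f\succeq\varepsilon$.

\emph{Case 3: $\min(f^{(1)}+f^{(2)})<\varepsilon$.} Choose $\tau\in(0,1]$ such
that $f^{(1)}+f^{(2)}+\tau f^{(3)}$ has minimum $\varepsilon$. After
substituting $v/\sqrt\tau$ for $v$, this function again comes from a point of
$E$. We may thus assume $\min f_\theta=f_\theta(\one,0)=\varepsilon$. Then all
values $q_\beta(1)$ and $q_j(0)$ are at most $\varepsilon$.

By (E3), $c_i=1+O(\sqrt\varepsilon)$, and $q_\beta(s)$ is the sum of
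$(s-c_i)^2/y_{\bar b_\beta}$ and a nonnegative quadratic. Apply
\eqref{eq:square} to the first summand and \eqref{eq:junk} to the second. This
gives
\[
R(x^{b_\beta}q_\beta(x_i))\succeq
\tfrac13(W_\beta-W_\beta(\one))^2-O(\sqrt\varepsilon)B .
\]
For $j\in J$ both $a_j$ and $-a_j$ lie in $P$. The second bound on the bracket
in \eqref{eq:block}, with $\mu=y_{a_j}$, gives
\[
R(x^{a_j}q_j(\ell_j))\succeq\tfrac13x^{a_j}\ell_j^2-O(\varepsilon)B .
\]
For $j=0$ use \eqref{eq:block} with $b=a_0$ and $b'=-3h$, whose midpoint is
$a+h\in P$:
\[
R(x^{a_0}q_0(\ell_0))\succeq q_0'(0)\,R(x^{a+h}\ell_0)-O(\varepsilon)B .
\]
The gradient in $v$ vanishes at the minimizer, so
$\sum_{j\in J_0}q_j'(0)\ell_j=0$. For $j\in J$ we have
$q_j'(0)^2\le4y_{a_j}\varepsilon$. Hence $q_0'(0)=O(\sqrt\varepsilon)$. Adding
these bounds to \eqref{eq:barrier} and using Lemma~\ref{lem:cross}, we obtain
\[
f_\theta-\varepsilon=R(f_\theta)\succeq
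\bigl(\tfrac13-O(\sqrt\varepsilon)\bigr)H\succeq0
\]
once $\varepsilon$ is small in terms of the system and $M$. This proves
\eqref{eq:exact}.

The point $\theta$ affected only the coefficients in these inequalities. Let
$w_1,\dots,w_k$ be the frames used, written as vectors of functions. Then
\[
C(a,\varepsilon)=\Bigl\{\theta\in E:\ \sigma(\theta)=1,\ \
f_\theta-\varepsilon t=\sum_lw_l^TX_lw_l\ \text{for some psd matrices }X_l\Bigr\}.
\]
Comparing coefficients turns the identity into finitely many rational linear
equations. Together with the lift of $E$, this is the required lift.

It remains to count frames. All denominators that occur are $O(2^e)$, so each
use of Lemma~\ref{lem:amgm} needs $O(e+1)$ frames. There are $O(1)$ uses for
each elementary polynomial of type (a) or (c), $O(e+1)$ uses for each one of
type (b), and $O(1)$ further uses. The other steps add $O(1)$ frames per use.
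\end{proof}

\subsection{From lifts to solutions}

\begin{theorem}\label{thm:lower}
Let $D\ge2$, and suppose that any $D+1$ of the forms $\ell_j$, $j\in J_0$, are
linearly independent. Suppose that, for some $\varepsilon>0$, the set
$C(a,\varepsilon)$ has a $(\PSD^s\times K_1\times\dots\times K_k)$-lift, with
definable cones $K_i$ of dimension at most $D$. Then the system has a solution
for $a$. If $s=0$, it has a solution with at most $kD^2$ monomials in total,
in which $u_j=0$ for all slides with $|I_j|\ge D$.
\end{theorem}

\begin{proof}
\emph{Step 1: an invariant part of the slack operator.} Put $g_j=\ell_j(v)$
for $j\in J$ and $g_0=\ell_0(v)-\tau$, and let
\[
f^*=B+\sum_\beta x^{b_\beta}(x_i-1)^2+\sum_{j\in J_0}x^{a_j}g_j^2 .
\]
This is $f_\theta$ for a point $\theta\in E$ with $t=1$. The set
$\{B\le\varepsilon\}$ is compact, and $\ell_0$ is a combination of the other
forms. So $f^*\ge\varepsilon$ for some large $\tau>0$, which we fix. The
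$G$-orbit of $\theta$, with each point divided by its value of $\sigma$, lies
in $C(a,\varepsilon)$. Apply Proposition~\ref{prop:invariant} with the
functionals $\theta\mapsto f_\theta(g)-\varepsilon t$. It writes
$f^*-\varepsilon$ as a sum of \emph{pieces}. Of these, $k$ are nonnegative
log-polynomials with at most $D$ exponents, and the others are squares of
log-polynomials. Every piece $f$ satisfies $0\le f\le f^*$, so it has degree
at most two in $v$.

\emph{Step 2: the shape of a piece.} Let
$\Gamma=\sum_{p\in S}x^p+\sum_\beta x^{b_\beta}(x_i-1)^2$. We claim that every
piece has the form
\begin{equation}\label{eq:piece}
f=\sum_{j,l\in Z}Q_{jl}\,g_jg_l+\sum_{j\in Z}w_jg_j+w ,\qquad Z\subseteq J_0,
\end{equation}
where $Q_{jl}=Q_{lj}$, $w_j$ and $w$ are log-polynomials in $x$ such that
\begin{equation}\label{eq:shape}
Q_{jl}\ \text{has no exponent other than}\ \tfrac12(a_j+a_l),\qquad
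w\ge0,\qquad w_j^2\lesssim x^{a_j}\Gamma .
\end{equation}

Suppose first that $f$ has at most $D$ exponents, and let $Q(x,v)$ be its
quadratic part in $v$. Then $0\le Q\le\sum_{j\in J_0}x^{a_j}\ell_j(v)^2$. By
Lemma~\ref{lem:growth},
\begin{equation}\label{eq:support}
\text{the exponents of }Q(\cdot,v)\text{ lie in }
\conv\{a_j:\ell_j(v)\ne0\}.
\end{equation}
Let $p$ be a vertex of the convex hull of the exponents of $Q$, with
coefficient $Q_p(\log x,v)$. Write $p$ in the unique way as a convex
combination of the $a_j$. By \eqref{eq:support}, $Q_p$ vanishes on
$\ker\ell_j$ for each $j$ that occurs. If two indices $j\ne l$ occurred, $Q_p$
would be $\ell_j\ell_l$ times a nonzero polynomial in $\log x$. Along a
generic ray on which the exponent $p$ dominates, $Q$ would then be negative
for a suitable $v$. So all vertices are among the $a_j$. Let $Z$ be the set of
their indices. Then $|Z|\le D$.

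If $\ell_j(v)=0$ for all $j\in Z$, then $Q(\cdot,v)=0$ by \eqref{eq:support}.
Being nonnegative, $f$ is then constant in the direction $v$. Since the forms
indexed by $Z\cup\{0\}$ are independent, $f$ can be written as in
\eqref{eq:piece}, and the $g_j$ with $j\in Z$ take arbitrary values. Applying
\eqref{eq:support} to a vector $v$ with $\ell_l(v)=\delta_{jl}$ for $l\in Z$
shows that $Q_{jj}$ has no exponent other than $a_j$. The assertion about
$Q_{jl}$ follows from $Q_{jl}^2\le Q_{jj}Q_{ll}$. Evaluating $0\le f\le f^*$
at a point $v$ where $g_j=0$ for all $j\in Z\cup\{0\}$ gives
$0\le w\lesssim\Gamma$, because $a_j\in S$ for $j\in J$. Finally,
$w_j^2\le4Q_{jj}w$. This proves \eqref{eq:shape}. Note that each $w_j$ has at
most $D$ exponents.

Suppose next that $f=\gamma^2$. Then $\gamma$ is affine in $v$. If $p$ is an
exponent of its linear part, Lemma~\ref{lem:growth} shows as above that $2p$
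is a convex combination of the $a_j$. It also shows that the coefficient of
$x^p$ in the linear part vanishes on $\ker\ell_j$ for each $j$ that occurs. A
nonzero linear form cannot vanish on two distinct hyperplanes. Hence
$\gamma=\sum_{j\in J_0}P_j(\log x)x^{a_j/2}g_j+\gamma_0(x)$. Evaluating at a
point where $g_0=0$ gives $\gamma_0^2\lesssim\Gamma$. So \eqref{eq:piece} and
\eqref{eq:shape} hold with $Z=J_0$.

\emph{Step 3: summing the pieces.} Let $U_j$ and $U$ be the sums of $w_j$ and
$w$ over all pieces. The exponents $\frac12(a_j+a_l)$ are distinct for
distinct unordered pairs. So comparing quadratic parts in $v$ shows that the
$Q_{jl}$ add up to $\delta_{jl}x^{a_j}$. What remains is
\[
\sum_{j\in J_0}U_jg_j+U=B+\sum_\beta x^{b_\beta}(x_i-1)^2-\varepsilon .
\]
Its linear part in $v$ and its value at $(\one,0)$ give
\begin{equation}\label{eq:relation}
\sum_{j\in J_0}U_j\ell_j=0,\qquad \tau U_0(\one)=\varepsilon+U(\one)>0 .
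\end{equation}
The exponents of $\Gamma$ have heights in $[-3,2]$, and only $-3h$ has height
$-3$. By \eqref{eq:shape} and Lemma~\ref{lem:growth}, the exponents of $U_j$
have height at most one for $j\in J$. Those of $U_0$ have height at least one,
with equality only for $a+h$. By \eqref{eq:relation}, the only exponent of
$U_0$ is therefore $a+h$.

\emph{Step 4: reading off a solution.} For $u=\sum_pP_p(\log x)x^p$ define the
polynomial
\[
\hat u=\sum_{p\in\RR^r}P_{p+h}(0)\,x^p .
\]
Then $\hat U_0=U_0(\one)x^a$. So the polynomials $u_j=-\hat U_j/U_0(\one)$
satisfy $\sum_{j\in J}u_j\ell_j=x^a\ell_0$. We check that $\hat w_j$ is
admissible for each piece and each $j\in J$.

Let $j$ be a gate and let $p+h$ be an exponent of $w_j$, with $p\in\RR^r$.
Then $2p+2h-\omega_j$ lies in the convex hull of the exponents of $\Gamma$. It
lies in the face where the height is $2$ and the $\omega_j$-coordinate is
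$-1$. This face is $2F_j+2h-\omega_j$, so $p\in F_j$.

Let $j$ be a slide and $i\in I_j$. Restrict $w_j^2\lesssim x^{a_j}\Gamma$ to
$\{x_i=1\}$. The terms with $\beta=(j,i,\cdot)$ vanish there. All remaining
exponents of $\Gamma$ of height two have $\omega_{j,i}$-coordinate zero,
whereas this coordinate of $2p+2h-a_j$ is negative. So the restriction of
$w_j$ has no exponent $p+h$ with $p\in\RR^r$, and $\hat w_j$ vanishes on
$\{x_i=1\}$. Thus $(u_j)$ is a solution.

If $s=0$, there are $k$ pieces. Each contributes at most $D$ monomials to each
of at most $D$ polynomials $u_j$. Finally, a nonzero admissible polynomial for
a slide has at least $|I_j|+1$ monomials, because each of its exponents has a
partner in every direction $i\in I_j$. So if $|I_j|\ge D$, then $\hat w_j=0$
for every piece.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:variant}]
Take the system $\mathcal A$ of Proposition~\ref{prop:machine}, and let $M$
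bound the costs in parts (1) and (2) of that proposition. Take $\varepsilon$
and $m$ from Theorem~\ref{thm:upper}, and set $C_N=C(a,\varepsilon)$ with
$a=(2^{-N},1,0,\dots,0)$. Theorem~\ref{thm:upper} gives the lifts in parts (1)
and (2) of Theorem~\ref{thm:main}. Theorem~\ref{thm:lower} and
Proposition~\ref{prop:machine}(3) give part (3).

The system and the constants depend only on $D$, so they can be built into the
algorithm. To compute the lift in part (1), enumerate the lists of frames of
the permitted number and size. For each list, test by quantifier elimination
whether the resulting set equals $C_N$. The search ends because a suitable
list exists.

The same definition with $\mathcal A'$ gives the sets $C'_N$. A product of psd
cones is a slice of a single psd cone. So if $T(N)=\infty$, a lift of the
excluded kind would give a solution by Theorem~\ref{thm:lower}. This
contradicts Proposition~\ref{prop:machine}(3).
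\end{proof}

\section{Applications}\label{sec:applications}

\subsection{Reformulation over a fixed cone}

Call a definable cone $K$ \emph{rich} if $\PSD^4$ has a $K^l$-lift for some
$l$. Taking $D=\dim K$ in Theorem~\ref{thm:main} gives, for every rich $K$,
\begin{equation}\label{eq:sandwich}
\frac{T(N)}{D^2}\le\rank_K(C_N)\le O\bigl((N+T(N))^3\bigr).
\end{equation}
This answers both questions of the Introduction for such cones.

\begin{corollary}\label{cor:undecidable}
Let $K$ be rich. There is an $n$ with the following properties.
\begin{enumerate}
\item No algorithm decides, from a rational semidefinite lift of a compact
convex set $C\subset\RR^n$, whether $\rank_K(C)<\infty$.
\item For every computable function $\psi$ there is a compact convex set
$C\subset\RR^n$ with a rational $\PSD^s$-lift, for some $s$, such that
$\psi(s)<\rank_K(C)<\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
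By \eqref{eq:sandwich}, an algorithm as in (1) would decide whether
$T(N)<\infty$. If (2) failed, all finite values of $T(N)$ would be bounded by
a computable function of $N$. Simulating the machine would then decide the
same question.
\end{proof}

\begin{example}
Consider a modeling language with linear constraints, second order cones,
exponential cones, finitely many power cones, and psd blocks of size at most
$100$. Second order cones of any dimension lift to powers of $\PSD^2$. So the
sets expressible in this language are those of finite rank over one rich cone.
No program can determine which semidefinite representable sets they are.
\end{example}

Allowing psd blocks of all sizes does not restore decidability, once the input
is given by polynomial inequalities. The next statement is immediate from
Theorem~\ref{thm:variant}.

\begin{corollary}
For every definable cone $K$ there is an $n$ such that no algorithm decides
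whether a compact convex set in $\RR^n$, given by a semialgebraic formula over
$\QQ$, has a $(\PSD^s\times K^k)$-lift for some $s$ and $k$.
\end{corollary}

\subsection{Semidefinite extension degree}

A set given by a semidefinite lift has finite extension degree, and the size
of the lift is an upper bound. No algorithm can approximate the true value.

\begin{corollary}
Let $\psi:\NN\to\NN$ be any nondecreasing function. There is an $n$ such that
no algorithm computes, from a rational semidefinite lift of a compact convex
set $C\subset\RR^n$, an integer $A$ with
\[
\sxdeg(C)\le A\le\psi(\sxdeg(C)).
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} with $D\ge\dim\PSD^{\psi(4)}$. If $T(N)<\infty$,
then $\sxdeg(C_N)\le4$, and so $A\le\psi(4)$. If $T(N)=\infty$, then
$A\ge\sxdeg(C_N)>\psi(4)$.
\end{proof}

\begin{remark}
The results have three limitations.
\begin{enumerate}
\item We need blocks of size four to pair a translate of $x^{a_j/2}\ell_j$
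with a binomial in Lemma~\ref{lem:cross}. We do not know whether
$\sxdeg(C)\le3$ is decidable. Nor do we know this for $\sxdeg(C)\le2$, which
is second order cone representability.
\item The sets $C_N$ are given as projections of spectrahedra. We make no
claim about inputs given by a linear matrix inequality without auxiliary
variables.
\item The dimension $n$ is fixed but large, and it grows with $D$.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AMP} E.~Asarin, O.~Maler and A.~Pnueli, Reachability analysis of
dynamical systems having piecewise-constant derivatives, \emph{Theoret.
Comput. Sci.} 138 (1995), 35--65.

\bibitem{Averkov} G.~Averkov, Optimal size of linear matrix inequalities in
semidefinite approaches to polynomial optimization, \emph{SIAM J. Appl.
Algebra Geom.} 3 (2019), 128--151.

\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski, \emph{Lectures on Modern Convex
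Optimization}, SIAM, Philadelphia, 2001.

\bibitem{BKT} M.~Bodirsky, M.~Kummer and A.~Thom, Spectrahedral shadows and
completely positive maps on real closed fields, \emph{J. Eur. Math. Soc.},
doi:10.4171/JEMS/1509; arXiv:2206.06312.

\bibitem{BHK} T.~Boege, A.~Hofer and T.~Kahle, Trinomial containment in
polynomial ideals is undecidable, arXiv:2608.31162.

\bibitem{DS} S.~Debus and R.~Schabert, Hilbert's 17th problem for symmetric
functions: undecidability and a counterexample, arXiv:2611.16690.

\bibitem{vdD} L.~van den Dries, \emph{Tame Topology and O-minimal Structures},
Cambridge University Press, 1998.

\bibitem{Fawzi} H.~Fawzi, On representing the positive semidefinite cone using
the second-order cone, \emph{Math. Program.} 175 (2019), 109--118.

\bibitem{FP} H.~Fawzi and P.~A.~Parrilo, Exponential lower bounds on
fixed-size psd rank and semidefinite extension complexity, arXiv:1311.2571.

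\bibitem{GPT} J.~Gouveia, P.~A.~Parrilo and R.~R.~Thomas, Lifts of convex sets
and cone factorizations, \emph{Math. Oper. Res.} 38 (2013), 248--264.

\bibitem{HN} J.~W.~Helton and J.~Nie, Sufficient and necessary conditions for
semidefinite representability of convex hulls and sets, \emph{SIAM J. Optim.}
20 (2009), 759--791.

\bibitem{Minsky} M.~L.~Minsky, \emph{Computation: Finite and Infinite
Machines}, Prentice-Hall, 1967.

\bibitem{Reznick} B.~Reznick, Forms derived from the arithmetic-geometric
inequality, \emph{Math. Ann.} 283 (1989), 431--464.

\bibitem{Saunderson} J.~Saunderson, Limitations on the expressive power of
convex cones without long chains of faces, \emph{SIAM J. Optim.} 30 (2020),
1033--1047.

\bibitem{Sch18} C.~Scheiderer, Spectrahedral shadows, \emph{SIAM J. Appl.
Algebra Geom.} 2 (2018), 26--44.

\bibitem{Sch21} C.~Scheiderer, Second-order cone representation for convex
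sets in the plane, \emph{SIAM J. Appl. Algebra Geom.} 5 (2021), 114--139;
arXiv:2004.04196.

\bibitem{Wilkie} A.~J.~Wilkie, Model completeness results for expansions of
the ordered field of real numbers by restricted Pfaffian functions and the
exponential function, \emph{J. Amer. Math. Soc.} 9 (1996), 1051--1094.

\bibitem{Yannakakis} M.~Yannakakis, Expressing combinatorial optimization
problems by linear programs, \emph{J. Comput. System Sci.} 43 (1991),
441--466.

\end{thebibliography}

\end{document}
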